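# A Short Proof of the Error-Rate Formula for Centroid Classification of Deconvolved Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Carroll, Delaigle, and Hall (2012) approximated the error rate of a centroid classifier for filtered spatial data, and its cross-validation estimator, by a normal tail probability, uniformly in the filter. We give a short proof of both approximations. We assume white noise on the grid, a sample-size condition, and one of Gaussianity, Lindeberg's condition, or a diverging signal-to-noise ratio. No regularity in the filter parameter and no moments beyond the second are needed. The Fourier form of the limit also requires negligible edge effects, and we correct two apparent misprints in it. The original regularity conditions appear in a supplement that we could not consult, so the conditions here are our own. We prove that our sample-size condition is necessary when the noise is Gaussian, the priors are equal, the filters are nondegenerate, and the signal-to-noise ratio stays away from zero and infinity.

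**Keywords:** Centroid classifier; Contraction inequality; Cross-validation; Inverse transform; Spatial data.

## 1. INTRODUCTION

Suppose that blurred, noisy images are drawn from two populations, and that a new image is assigned to the population with the nearer sample mean. Before computing distances, we may apply a linear filter $Q_\theta^{-1}$ to every image. Carroll, Delaigle, and Hall (2012), hereafter CDH, showed that the resulting error rate is $\Phi\{-u_n(\theta)\}+o_p(1)$, uniformly in $\theta$, where $u_n$ is a signal-to-noise ratio. This is their Theorem 1. Their Theorem 2 gives the same formula for the leave-one-out estimator of error rate.

The behavior of the centroid method for a single metric is well understood. Hall and Pham (2010) gave mean-square bounds for its discriminant statistic. Saranadasa (1993) and Li and Yao (2015) derived normal approximations for a closely related rule, including the variance contributed by the training sample. The additional difficulty in CDH is uniformity in $\theta$, particularly for cross-validation, which is an average of dependent indicators.

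Our proof rests on two observations. First, the discriminant is an affine function of the new observation's noise. We scale it so that the mean and standard deviation of its leading term add to 1, which lets weak and strong signals be treated together. The training data then perturb the coefficients by amounts that the Cauchy–Schwarz inequality bounds for all $\theta$ at once. Second, leaving out an observation only multiplies its residual by a constant, so cross-validation is almost the empirical measure of a half-space. A single bound over a Euclidean ball then covers every filter.

The second step borrows the ramp-and-contraction argument used for margin bounds by Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). The only substantial results that we quote are the Lindeberg–Feller theorem and the symmetrization and contraction inequalities. We do not discretize the parameter set or compute variances of quadratic forms in proving the theorems, and we use no result from CDH.

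One limitation should be stated plainly. CDH's conditions (B.2)–(B.6), and their proofs, are in a supplement to which we did not have access. We therefore have not verified that those conditions imply ours, nor compared the proofs line by line. Instead, we prove the full uniform conclusions under the explicit conditions of Section 3.2, and examine in Section 4 how far those conditions are forced.

Section 2 sets out the model, Section 3 states the theorems, and Section 4 discusses their scope. The theorems are proved in Appendix A. Appendix B proves the two propositions of Section 4, on which the theorems do not depend.

## 2. METHODS

### 2.1 Model and Classification Problem

Let $\mathcal D\subset\mathbb Z^d$ be a grid of $N$ points. Following CDH, the training data $\mathcal Y$ consist of

$$Y_{ij}=T\mu_j+R\,\xi_{ij},\qquad 1\le i\le n_j,\quad j=1,2, \tag{2.1}$$

where $T$ is linear, $R$ is convolution with a real function $\omega_R$, and the noise $\xi_{ij}$ is supported on $\mathcal D$. A new observation from population $\Pi_j$ is $Y=T\mu_j+R\xi$. The means satisfy

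$$T(\mu_1-\mu_2)=\alpha_n\,K*\omega_R, \tag{2.2}$$

with $\alpha_n>0$ and $K$ supported on $\mathcal D$. We take $n_1,n_2\ge2$. All quantities may depend on an index $n\to\infty$.

### 2.2 Transforming the Data

Write $\varphi_g(t)=\sum_r g(r)\exp(ir^{\mathrm T}t)$. For $\theta$ in a set $\Theta$, let $Q_\theta$ be convolution with a real function $\omega_{Q_\theta}$. The operator $Q_\theta^{-1}$ divides Fourier transforms by $\varphi_{\omega_{Q_\theta}}$ on a symmetric set $\mathcal T\subseteq(-\pi,\pi)^d$, and sets them to zero elsewhere. Thus $M_\theta=Q_\theta^{-1}R$ has Fourier multiplier

$$\psi_\theta=I_{\mathcal T}\;\varphi_{\omega_R}/\varphi_{\omega_{Q_\theta}},$$

which we take to be bounded for each $\theta$.

Let $A_\theta$ be the $N\times N$ matrix that applies $M_\theta$ to a function supported on $\mathcal D$ and restricts the result to $\mathcal D$. Put

$$B_\theta=A_\theta^{\mathrm T}A_\theta,\qquad q_\theta(y)=\langle y,B_\theta y\rangle=|A_\theta y|^2 .$$

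Here $|\cdot|$ is the $\ell^2$ norm, and $\|\cdot\|$ will denote the operator norm. We suppose that $A_\theta K\ne0$, since otherwise the signal-to-noise ratio below is undefined.

## 3. THEORY

### 3.1 Centroid Classifier

With $\bar Y_j$ denoting the $j$th sample mean, define

$$S_\theta(Y)=\sum_{r\in\mathcal D}\Big[\{Q_\theta^{-1}(Y-\bar Y_2)(r)\}^2-\{Q_\theta^{-1}(Y-\bar Y_1)(r)\}^2\Big].$$

The classifier chooses $\Pi_1$ exactly when $S_\theta(Y)>0$. For prior probabilities $\pi_1$ and $\pi_2=1-\pi_1$, its error rate and the cross-validation estimator are

$$e(\theta)=\pi_1P_1\{S_\theta(Y)\le0\mid\mathcal Y\}+\pi_2P_2\{S_\theta(Y)>0\mid\mathcal Y\},$$

$$\hat e(\theta)=\frac{\pi_1}{n_1}\sum_{i=1}^{n_1}I\{S_{\theta;-i1}(Y_{i1})\le0\}+\frac{\pi_2}{n_2}\sum_{i=1}^{n_2}I\{S_{\theta;-i2}(Y_{i2})>0\}.$$

Here $P_j$ indicates that $Y$ comes from $\Pi_j$, and $S_{\theta;-ij}$ is computed without $Y_{ij}$.

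### 3.2 Main Assumptions

**(C0)** The noise fields of different observations, including the new one, are independent, and identically distributed within each population. Each has mean zero and covariance matrix $\sigma_n^2I$ on $\mathcal D$, with $\sigma_n>0$.

Write $x=\xi/\sigma_n$, $x_{ij}=\xi_{ij}/\sigma_n$ and $\Delta=\alpha_nK/\sigma_n$. Define

$$u_n(\theta)=\frac{q_\theta(\Delta)}{2|B_\theta\Delta|},\qquad s_\theta=|B_\theta\Delta|+\tfrac12q_\theta(\Delta),\qquad v_\theta=\frac{B_\theta\Delta}{s_\theta},\qquad \tau_\theta=|v_\theta|=\frac1{1+u_n(\theta)},$$

and put

$$m=\min(n_1,n_2),\qquad \lambda=(N/m)^{1/2},\qquad \beta=\sup_{\theta\in\Theta}\|B_\theta\|/s_\theta .$$

Our sample-size and distributional conditions are as follows.

**(C1)** $\beta(\lambda+\lambda^2)\to0$.

**(C2)** For each population, at least one of the following holds:

- (a) $x$ is Gaussian.
- (b) The components of $x$ are independent and, for every $\epsilon>0$,
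$$\sup_\theta\sum_{r\in\mathcal D}E\big[\{v_\theta(r)x(r)\}^2I\{|v_\theta(r)x(r)|>\epsilon\}\big]\to0 .$$
- (c) $\inf_\theta u_n(\theta)\to\infty$.

Since $B_\theta$ is nonnegative definite,

$$|B_\theta\Delta|^2\le\|B_\theta\|\,q_\theta(\Delta)\le2\|B_\theta\|s_\theta . \tag{3.1}$$

If $\kappa_\theta=\lambda\|B_\theta\|/|B_\theta\Delta|$, this gives $\|B_\theta\|(\lambda+\lambda^2)/s_\theta\le\kappa_\theta+2\kappa_\theta^2$. Hence (C1) holds whenever

$$\sup_\theta\ \lambda\|B_\theta\|/|B_\theta\Delta|\to0 . \tag{3.2}$$

For well-conditioned filters, (3.2) says that the error in the sample means, which is of order $\lambda$, is small relative to $|\Delta|$.

The Fourier version of $u_n$ is

$$u_n^*(\theta)=\frac{\alpha_n}{2\sigma_n}\,\frac{\int_{\mathcal T}|\varphi_K|^2|\varphi_{\omega_R}|^2|\varphi_{\omega_{Q_\theta}}|^{-2}}{\big\{(2\pi)^d\int_{\mathcal T}|\varphi_K|^2|\varphi_{\omega_R}|^4|\varphi_{\omega_{Q_\theta}}|^{-4}\big\}^{1/2}}=\frac{|M_\theta\Delta|^2}{2|M_\theta^{\mathrm T}M_\theta\Delta|}, \tag{3.3}$$

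where the second equality is Parseval's identity. It differs from $u_n$ only in ignoring the edge of $\mathcal D$. To pass from one to the other we use:

**(C3)** Uniformly in $\theta$, $\;|A_\theta K|/|M_\theta K|\to1$ and $|B_\theta K|/|M_\theta^{\mathrm T}M_\theta K|\to1$.

### 3.3 Asymptotic Formula for Error Rate

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (2.1), (2.2) and (C0)–(C2). Then*

$$\sup_{\theta\in\Theta}\big|e(\theta)-\Phi\{-u_n(\theta)\}\big|\to0\quad\text{in probability}.$$

*If (C3) also holds, $u_n$ may be replaced by $u_n^*$.*

The set $\Theta$ need not be compact or finite-dimensional, and $B_\theta$ need not be continuous in $\theta$. If a supremum is not measurable, probability means outer probability.

By the Cauchy–Schwarz inequality, $u_n^*(\theta)\le|\Delta|/2$, with equality when $Q_\theta=R$ and $\mathcal T=(-\pi,\pi)^d$. This recovers CDH's conclusion that the transformation to invert is $R$.

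**Remark 1.** In the author manuscript of CDH, their formula (3.7) lacks the factor $\frac12$ in (3.3), and has $|\varphi_{\omega_R}|^2$ instead of $|\varphi_{\omega_R}|^4$ in the denominator. Both corrections are needed. For Gaussian noise, equal priors and $R=Q_\theta=I$, the printed formula gives $\Phi(-|\Delta|)$, which is below the Bayes risk $\Phi(-|\Delta|/2)$. Also, replacing $(R,\xi,K)$ by $(cR,\xi/c,K/c)$, for $c>0$, leaves the data and (3.3) unchanged but multiplies the printed expression by $c$.

**Remark 2.** CDH's support assumption (3.6) makes $M_\theta K$ vanish outside $\mathcal D$. The first ratio in (C3) then equals 1, and the second is the proportion of the norm of $M_\theta^{\mathrm T}M_\theta K$ that lies in $\mathcal D$. Thus (C3) holds exactly if that function is also supported on $\mathcal D$. Moreover $u_n\ge u_n^*$, so (C3) is then unnecessary if $\inf_\theta u_n^*\to\infty$. The support assumption alone does not give (C3): take $d=1$, $M_\theta$ a symmetric three-point filter, and $K$ a point mass one step from the end of the grid.

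### 3.4 Consistency of Cross-Validation Estimator of Error Rate

**Theorem 2.** *Assume (2.1), (2.2) and (C0)–(C2). Then*

$$\sup_{\theta\in\Theta}\big|\hat e(\theta)-\Phi\{-u_n(\theta)\}\big|\to0\quad\text{in probability}.$$

*If (C3) also holds, $u_n$ may be replaced by $u_n^*$.*

Together, the theorems show that any minimizer $\hat\theta$ of $\hat e$ satisfies $e(\hat\theta)=\inf_\theta\Phi\{-u_n(\theta)\}+o_p(1)$.

## 4. SCOPE OF THE CONDITIONS

### 4.1 Signals Spread Over the Grid

For smooth filters and signals that occupy much of the grid, the conditions reduce to a single limit.

**Proposition 1.** *Assume (C0), with $\mathcal D=\{-n,\dots,n\}^d$. Suppose that:*

1. *$\Theta$ is compact, neither $\Theta$ nor $\psi_\theta$ depends on $n$, and $\psi_\theta(t)$ is nonvanishing and jointly continuous in $\theta$ and in $t$ on the torus;*
2. *$K$ is bounded uniformly in $n$, and $|K|^2\ge cN$ for a constant $c>0$;*
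3. *in each population, the $x(r)$ are independent with a common law that does not depend on $n$.*

*If $m\alpha_n^2/\sigma_n^2\to\infty$, then (C1)–(C3) hold.*

This covers the family (2.5) of CDH over the parameter range used in their computations, whenever $\omega_R$ is fixed and summable and $\varphi_{\omega_R}$ has no zeros. The filtered means need not be supported on $\mathcal D$.

### 4.2 Necessity of the Sample-Size Condition

Call the filters *nondegenerate* if $\operatorname{tr}B_\theta^2\ge cN\|B_\theta\|^2$ for all $\theta$ and $n$, with $c>0$ constant. Any fixed bounded nonzero multiplier has this property on the grids of Proposition 1. Indeed, $\|B_\theta\|\le\sup|\psi_\theta|^2$, $\operatorname{tr}B_\theta^2\ge(\operatorname{tr}B_\theta)^2/N$, and $N^{-1}\operatorname{tr}B_\theta\to(2\pi)^{-d}\int|\psi_\theta|^2$, so the bound holds for all large $n$.

Under (C0), the variance of $S_\theta(Y)/(2\sigma_n^2)$ given $\mathcal Y$ has expectation

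$$|B_\theta\Delta|^2+(n_1^{-1}+n_2^{-1})\operatorname{tr}B_\theta^2 ;$$

see (A.2). Only the first term appears in $u_n$. For nondegenerate filters, the second is uniformly negligible relative to the first only if (3.2) holds. Thus any assumptions that make the omitted variance negligible imply (C1), whatever the noise distribution. For Gaussian noise, more is true.

**Proposition 2.** *Assume (2.1), (2.2) and (C0), with Gaussian noise, $\pi_1=\frac12$, $N\to\infty$ and nondegenerate filters. Suppose that $u_n(\theta)$ is bounded away from zero and infinity, uniformly in $\theta$ and $n$. Then the first conclusion of Theorem 1 holds if and only if (C1) holds.*

When $\Phi(-u_n)$ tends to $0$ or $\frac12$, the conclusion can hold even though (C1) fails. Our theorems do not cover that situation.

## APPENDIX A: PROOFS OF THE THEOREMS

### A.1 Two Lemmas

Let $G$ be standard normal, and put $\gamma_\theta(f)=Ef(1-\tau_\theta+\tau_\theta G)$. Note that

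$$P(1-\tau_\theta+\tau_\theta G\le0)=\Phi\{-u_n(\theta)\}.$$

**Lemma 1.** *Let $F_\theta$ be random probability measures on $\mathbb R$ such that $\sup_\theta|\int f\,dF_\theta-\gamma_\theta(f)|=o_p(1)$ for each bounded Lipschitz function $f$. Then both $F_\theta(-\infty,0)$ and $F_\theta(-\infty,0]$ equal $\Phi\{-u_n(\theta)\}+o_p(1)$, uniformly in $\theta$.*

*Proof.* For $0<\tau\le1$, the $\mathrm N(1-\tau,\tau^2)$ density is at most 2 on $[-\frac14,\frac14]$. Indeed, it is at most $4(2\pi)^{-1/2}$ if $\tau\ge\frac14$, and at most $\tau^{-1}\Phi'\{1/(2\tau)\}<1$ otherwise.

Fix $\epsilon\in(0,\frac14]$. Let $f_+$ equal 1 on $(-\infty,0]$, equal 0 on $[\epsilon,\infty)$, and be linear in between. Put $f_-(t)=f_+(t+\epsilon)$. Then

$$f_-(t)\le I(t<0)\le I(t\le0)\le f_+(t),\qquad \big|\gamma_\theta(f_\pm)-\Phi\{-u_n(\theta)\}\big|\le2\epsilon .$$

Apply the hypothesis to $f_\pm$, and let $\epsilon\downarrow0$. ∎

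The next lemma is standard and is needed only for Theorem 2.

**Lemma 2.** *If $X,X_1,\dots,X_k$ are independent and identically distributed random vectors with $E|X|^2<\infty$, and $g$ is $L$-Lipschitz, then*

$$E\sup_{|y|\le b}\Big|\frac1k\sum_{i=1}^kg(\langle y,X_i\rangle)-Eg(\langle y,X\rangle)\Big|\le4Lb\,\big(E|X|^2/k\big)^{1/2}.$$

*Proof.* We may assume that $g(0)=0$. Let $\varepsilon_i$ be independent symmetric signs. By symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1), the left side is at most

$$2k^{-1}E\sup_{|y|\le b}\Big|\sum_i\varepsilon_ig(\langle y,X_i\rangle)\Big| .$$

The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) states that, for bounded $H\subset\mathbb R^k$,

$$E\sup_{t\in H}\Big|\sum_i\varepsilon_ig(t_i)\Big|\le2L\,E\sup_{t\in H}\Big|\sum_i\varepsilon_it_i\Big| .$$

Applying it conditionally on the $X_i$ gives the bound $4Lbk^{-1}E|\sum_i\varepsilon_iX_i|$. Finally, $E|\sum_i\varepsilon_iX_i|^2=kE|X|^2$. ∎

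### A.2 Proof of Theorem 1

We treat errors for observations from $\Pi_1$. The case of $\Pi_2$ follows on exchanging the labels and changing the signs of $\Delta$ and $S_\theta$, since Lemma 1 allows either convention for ties. Throughout, $f$ is bounded and $L$-Lipschitz.

*Step 1: The discriminant is affine.* Let $\bar x_j=n_j^{-1}\sum_ix_{ij}$. By (2.1) and (2.2), $Y-\bar Y_1=\sigma_nR(x-\bar x_1)$ and $Y-\bar Y_2=\sigma_nR(\Delta+x-\bar x_2)$. Hence

$$U_\theta(x)\equiv\frac{S_\theta(Y)}{2\sigma_n^2s_\theta}=\frac{q_\theta(\Delta+x-\bar x_2)-q_\theta(x-\bar x_1)}{2s_\theta}=c_\theta+\langle w_\theta,x\rangle, \tag{A.1}$$

where

$$w_\theta=v_\theta+\frac{B_\theta(\bar x_1-\bar x_2)}{s_\theta},\qquad c_\theta=1-\tau_\theta-\langle v_\theta,\bar x_2\rangle+\frac{q_\theta(\bar x_2)-q_\theta(\bar x_1)}{2s_\theta}. \tag{A.2}$$

Put $\eta=|\bar x_1|+|\bar x_2|$. Since $E|\bar x_j|^2=N/n_j$, we have $E\eta\le2\lambda$. By (3.1), $\tau_\theta\le(2\beta)^{1/2}$. Therefore, by (C1),

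$$\sup_\theta|w_\theta-v_\theta|\le\beta\eta=o_p(1),\qquad \sup_\theta|c_\theta-(1-\tau_\theta)|\le(2\beta)^{1/2}\eta+\beta\eta^2=o_p(1). \tag{A.3}$$

*Step 2: The leading term is asymptotically normal.* We claim that

$$\sup_\theta\big|Ef(1-\tau_\theta+\langle v_\theta,x\rangle)-\gamma_\theta(f)\big|\to0 . \tag{A.4}$$

Take any sequence $\theta_n$, and pass to a subsequence along which $\tau_{\theta_n}\to\tau\in[0,1]$. The variable $\langle v_{\theta_n},x\rangle$ has mean zero and variance $\tau_{\theta_n}^2$. If $\tau=0$, it tends to zero in mean square. If $\tau>0$, then (C2c) fails, and it converges in law to $\mathrm N(0,\tau^2)$. This is immediate under (C2a), and is the Lindeberg–Feller theorem under (C2b). In every case, both terms in (A.4) converge to $Ef(1-\tau+\tau G)$ along the subsequence. This proves the claim.

*Step 3: Conclusion.* The vector $x$ is independent of $\mathcal Y$, and $E|\langle y,x\rangle|\le|y|$ for each fixed $y$. Thus

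$$\big|E\{f(U_\theta(x))\mid\mathcal Y\}-Ef(1-\tau_\theta+\langle v_\theta,x\rangle)\big|\le L\big\{|c_\theta-(1-\tau_\theta)|+|w_\theta-v_\theta|\big\}.$$

By (A.3) and (A.4),

$$\sup_\theta\big|E\{f(U_\theta(x))\mid\mathcal Y\}-\gamma_\theta(f)\big|=o_p(1). \tag{A.5}$$

Lemma 1, applied to the conditional law of $U_\theta(x)$, gives the first assertion.

Under (C3), $u_n/u_n^*\to1$ uniformly in $\theta$. Since $z\Phi'(z)$ is bounded, $\sup_\theta|\Phi(-u_n)-\Phi(-u_n^*)|\to0$. This gives the second assertion of both theorems, once the first is known. ∎

### A.3 Proof of Theorem 2

Again it suffices to treat $\Pi_1$. Put $U_{\theta,i}=S_{\theta;-i1}(Y_{i1})/(2\sigma_n^2s_\theta)$.

*Step 1: Restoring the omitted observation.* Omitting $x_{i1}$ from the mean multiplies the residual $x_{i1}-\bar x_1$ by $n_1/(n_1-1)$. For $n_1\ge2$, we have $\{n_1/(n_1-1)\}^2-1\le6/n_1$. So (A.1) gives

$$\sup_\theta|U_{\theta,i}-U_\theta(x_{i1})|\le3\beta\,|x_{i1}-\bar x_1|^2/n_1 .$$

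The right side has expectation at most $3\beta\lambda^2\to0$. Using also (A.3), we obtain, uniformly in $\theta$,

$$\frac1{n_1}\sum_if(U_{\theta,i})=\frac1{n_1}\sum_if(1-\tau_\theta+\langle w_\theta,x_{i1}\rangle)+o_p(1). \tag{A.6}$$

*Step 2: Replacing the average by an expectation.* Put $X_i=(x_{i1},1)$, $X=(x,1)$, $y_\theta=(w_\theta,-\tau_\theta)$ and $g(t)=f(1+t)$. The summands on the right of (A.6) are then $g(\langle y_\theta,X_i\rangle)$.

Let $b_n=\beta^{1/2}+\beta\lambda$, so that $b_n\lambda\to0$ by (C1). We have

$$|y_\theta|\le2\tau_\theta+\beta\eta\le3\beta^{1/2}+\beta\eta .$$

By Markov's inequality, for each $C>0$, all the $y_\theta$ lie in the nonrandom ball of radius $Cb_n$ with probability at least $1-3/C$. Since $E|X|^2=N+1\le2N$, Lemma 2 gives

$$E\sup_{|y|\le Cb_n}\Big|\frac1{n_1}\sum_ig(\langle y,X_i\rangle)-Eg(\langle y,X\rangle)\Big|\le6LCb_n\lambda\to0 .$$

This bound covers the whole ball, so the dependence of $y_\theta$ on the data does not matter. As $C$ is arbitrary, (A.6) equals

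$$E\{f(1-\tau_\theta+\langle w_\theta,x\rangle)\mid\mathcal Y\}+o_p(1),$$

uniformly in $\theta$. By (A.3) and (A.5), this is $\gamma_\theta(f)+o_p(1)$, again uniformly. Now apply Lemma 1 to the empirical law of $U_{\theta,1},\dots,U_{\theta,n_1}$. ∎

## APPENDIX B: PROOFS OF THE PROPOSITIONS

### B.1 Proof of Proposition 1

All estimates below are uniform in $\theta$. Fix $\epsilon>0$. The functions $\psi_\theta$ and $|\psi_\theta|^2$ are bounded and equicontinuous, so their Fejér means of some fixed degree $H$ approximate them uniformly to within $\epsilon$.

Hence each of $M_\theta K$ and $M_\theta^{\mathrm T}M_\theta K$ is within $\epsilon|K|$, in $\ell^2$, of a function that is bounded by a constant depending on $H$ and vanishes more than $H$ steps from $\mathcal D$. Only $O(n^{d-1})=o(|K|^2)$ points outside $\mathcal D$ lie within $H$ steps of it. Since $\epsilon$ is arbitrary, both functions have supremum norm $o(|K|)$, and both have $\ell^2$ norm $o(|K|)$ outside $\mathcal D$.

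Writing $I_{\mathcal D}$ for multiplication by the indicator of $\mathcal D$, we deduce that, in $\ell^2$,

$$A_\theta K=M_\theta K+o(|K|),\qquad B_\theta K=I_{\mathcal D}M_\theta^{\mathrm T}I_{\mathcal D}M_\theta K=M_\theta^{\mathrm T}M_\theta K+o(|K|).$$

Because $|\psi_\theta|$ is bounded away from zero and infinity, $|M_\theta K|\asymp|M_\theta^{\mathrm T}M_\theta K|\asymp|K|$. This proves (C3).

Next, $\lambda\|B_\theta\|/|B_\theta\Delta|=O(\lambda/|\Delta|)=O\{\sigma_n/(m^{1/2}\alpha_n)\}\to0$, so (3.2) and (C1) hold.

Finally,

$$a_n\equiv\sup_\theta\max_r|v_\theta(r)|\le\sup_\theta\max_r|B_\theta K(r)|/|B_\theta K|\to0 .$$

Since $|v_\theta|\le1$, the sum in (C2b) is at most $E[x(0)^2I\{|x(0)|>\epsilon/a_n\}]$, which tends to zero. ∎

### B.2 Proof of Proposition 2

Sufficiency is Theorem 1. For necessity, take any sequence $\theta_n$ and suppress it from the notation. Put

$$\nu=n_1^{-1}+n_2^{-1},\quad \zeta=\bar x_1-\bar x_2\sim\mathrm N(0,\nu I),\quad W=B(\Delta+\zeta),$$

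$$a=|B\Delta|,\quad V=\nu\operatorname{tr}B^2,\quad h^2=a^2+V .$$

Nondegeneracy gives $\nu\|B\|^2\le V/(cN)=o(V)$.

Given $\mathcal Y$, the statistic $S(Y)/(2\sigma_n^2)$ is normal under each population, with standard deviation $|W|$. Its two means differ by $\langle W,\Delta\rangle$. The error rate is at least the Bayes risk for these two normal laws, so

$$e\ge\Phi\{-|\langle W,\Delta\rangle|/(2|W|)\}.$$

Now $|W|^2=a^2+2\langle B^2\Delta,\zeta\rangle+|B\zeta|^2$. The middle term has mean zero and variance at most $4\nu\|B\|^2a^2=o(h^4)$. The last has mean $V$ and variance $2\nu^2\operatorname{tr}B^4\le2\nu\|B\|^2V=o(h^4)$. Hence $|W|=h\{1+o_p(1)\}$.

Also, $\langle W,\Delta\rangle=2u_na+\langle B\Delta,\zeta\rangle$. The first inequality in (3.1) gives $a\le2u_n\|B\|$, so the random term has variance $\nu a^2=o(h^2)$. Therefore

$$e\ge\Phi(-u_na/h)+o_p(1).$$

Since $u_n$ stays in a compact subset of $(0,\infty)$, the conclusion of Theorem 1 forces $a/h\to1$, that is, $V=o(a^2)$. Consequently

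$$\lambda^2\|B\|^2\le N\nu\|B\|^2\le V/c=o(a^2).$$

The sequence $\theta_n$ was arbitrary, so (3.2), and hence (C1), holds. ∎
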